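# Lipschitz MDP Homomorphisms and Vector Fields on Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

An MDP homomorphism can merge symmetric states only if it relabels their actions, and in continuous control this relabelling is learned by a network. We ask how accurately it can be done by an action encoder that is $L$-Lipschitz in the state. For every finite symmetry group and under an identifiability condition, we find the exact order of the least homomorphism error of the bijective encoders used in the homomorphic policy gradient theorem. If the actions form a box, the error does not tend to zero. If they form a ball, it decays as a power of $L$ with a topological exponent. For a control-affine system whose mirror symmetry reverses $q$ action coordinates, the exponent is the maximal number of linearly independent vector fields on the sphere $S^{q-1}$. We also obtain matching bounds for non-bijective encoders, where determining the exponent contains the immersion problem for real projective spaces.

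## 1 Introduction

Symmetry is a main reason to abstract actions together with states. Pushing a pendulum to the left is equivalent to pushing its mirror image to the right, and an MDP homomorphism $h=(f,g_s)$ [1] expresses this by

$$f(-s)=f(s),\qquad g_{-s}(-a)=g_s(a).$$

Rezaei-Shoshtari et al. [2] extended homomorphisms to continuous control. They derived a homomorphic policy gradient (HPG) theorem for encoders in which each $g_s$ is a diffeomorphism, learned $g$ with a network, and illustrated the result with this pendulum relation.

The example and the hypothesis are in tension. In a continuous family of bijections of an interval, either all are increasing or all are decreasing, so the relation cannot hold identically in $a$ at any state. Discontinuous encoders satisfy it easily, and one might expect that smoothing them at scale $1/L$ costs an error of order $1/L$. The true cost can be much larger or much smaller. We address three questions.

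**Can a continuous bijective encoder merge symmetric states?** On a box of actions it cannot. Value equivalence fails by an amount that is independent of the encoder and of the abstract critic.

**When approximation is possible, how fast does the error decay?** On a ball of actions the least error is $\Theta(L^{-\min(c,d)})$. Here $c$ is the codimension of the states fixed by some nontrivial symmetry, and $d$ is a topological index of the group's action on the action space.

**What is gained by giving up bijectivity?** As long as the exponent stays below $c$, it rises from $d$ to exactly $d+1$, on the box as well as the ball. Further gains require more abstract action coordinates.

Our contributions are:

1. An obstruction to value equivalence for box-shaped action spaces.
2. Matching upper and lower bounds for bijective encoders, for every finite group.
3. An evaluation of the exponent through Radon–Hurwitz numbers, orientations and spin structures.
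4. Matching bounds for non-bijective encoders with $k$ output coordinates, when the exponent is below $c$.

## 2 Background

### 2.1 Symmetric Markov Decision Processes

The state space is $\mathcal S=\mathbb R^n$, with closed unit ball $\mathbb B$. The action space $\mathcal A\subset\mathbb R^m$ is either the box $[-1,1]^m$ or the closed unit ball. The reward $R$ is continuous. The transition law $\tau_a(\cdot|s)$ has a finite first moment and is continuous in $(s,a)$ for the Kantorovich metric $W_1$. Deterministic dynamics are allowed.

**Definition 1 (Symmetric MDP).** Let a finite group $G\neq\{1\}$ act faithfully and orthogonally on $\mathbb R^n$ and on $\mathbb R^m$, preserving $\mathcal A$. The MDP is *symmetric* if, for all $\sigma\in G$, all $s,a$ and all Borel sets $U$,

$$R(\sigma s,\sigma a)=R(s,a),\qquad \tau_{\sigma a}(\sigma U|\sigma s)=\tau_a(U|s).$$

We write $G_s$ for the stabilizer of $s$, and call $s$ *free* if $G_s=\{1\}$.

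### 2.2 MDP Homomorphisms

A homomorphism [1, 2] consists of surjections $f:\mathcal S\to\overline{\mathcal S}$ and $g_s:\mathcal A\to\overline{\mathcal A}$ with

$$\overline R(f(s),g_s(a))=R(s,a),\qquad \overline\tau_{g_s(a)}(\cdot|f(s))=f_*\tau_a(\cdot|s).$$

Symmetric pairs are at lax bisimulation distance zero [3], so an abstraction guided by that metric should merge them. We grant the learner the state map that does this exactly. Throughout, $f$ is the orbit map onto $\overline{\mathcal S}=\mathcal S/G$, with metric $\min_\sigma|s-\sigma s'|$. Only $g$ and the abstract MDP remain to be chosen.

Collect rewards and transitions into

$$Y(s,a)=\big(R(s,a),\,f_*\tau_a(\cdot|s)\big),\qquad D\big((r,\mu),(r',\mu')\big)=|r-r'|+W_1(\mu,\mu').$$

Then $Y$ is continuous and $Y(\sigma s,\sigma a)=Y(s,a)$. An abstract MDP is a Borel map $\overline Y=(\overline R,\overline\tau)$ of the abstract state and action.

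## 3 Failure of Value Equivalence on a Box

We begin with the action space of the usual benchmarks, where no quantitative assumption is needed.

**Theorem 1 (Box Obstruction).** *Let $\mathcal A$ be the box. Suppose $g$ is jointly continuous and each $g_s:\mathcal A\to\overline{\mathcal A}$ is a $C^1$ diffeomorphism. Then $g_s(v)$ is independent of $s$ for every vertex $v$.*

*Consequently, let $Q$ be any $G$-invariant function, such as $Q^*$, and let $\overline Q$ be any abstract critic. For all $s$, $\sigma$ and vertices $v$,*

$$\big|Q-\overline Q\circ h\big|(s,v)+\big|Q-\overline Q\circ h\big|(\sigma s,v)\ \ge\ \big|Q(s,v)-Q(s,\sigma^{-1}v)\big|.$$

The proof is in Appendix C.1. For the pendulum, the abstract critic must rank full left torque against full right torque in the same way at $s$ and at $-s$, although the true rankings are opposite.

## 4 Lipschitz MDP Homomorphisms

A ball has no vertices, so an encoder can rotate it as the state varies. We now set up the quantities that measure how much this helps.

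**Definition 2 (Homomorphism Error).** For an encoder $g$ and an abstract MDP $\overline Y$, let

$$e(s,a)=D\big(Y(s,a),\overline Y(f(s),g_s(a))\big),\qquad \mathrm{Err}(g,\overline Y)=\int_{\mathbb B}\int_{\mathcal A}e(s,a)\,da\,ds.$$

By Kantorovich duality, the largest error of a Bellman backup at $(s,a)$ over 1-Lipschitz abstract value functions lies between $\gamma e(s,a)$ and $e(s,a)$, where $\gamma$ is the discount factor.

Fix $K\ge1$. Let $\mathcal D_K$ be the set of $C^1$ diffeomorphisms $\phi$ of $\mathcal A$ for which $\phi$, $\phi^{-1}$ and $\nabla\phi$ are $K$-Lipschitz. This is a uniform version of the regularity in the action assumed in [2], with $\overline{\mathcal A}$ identified with $\mathcal A$.

**Definition 3 (Bijective $L$-Encoder).** An encoder $g$ is a *bijective $L$-encoder* if $g_s\in\mathcal D_K$ for all $s$, and

$$|g_s(a)-g_{s'}(a)|\le L|s-s'|\quad\text{for all } s,s',a. \tag{1}$$

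Let $\mathrm{Err}_{\rm bij}(L)$ be the infimum of $\mathrm{Err}(g,\overline Y)$ over these encoders and all abstract MDPs.

Two kinds of integers govern the error. The first is

$$c=\min_{\sigma\ne1}\operatorname{codim}\{s\in\mathbb R^n:\sigma s=s\}.$$

The second depends only on how $G$ acts on actions. Let $E_j$ be the join of $j+1$ copies of $G$ (Appendix A). It is a $j$-dimensional space on which $G$ acts freely. For $|G|=2$ it is the sphere $S^j$ with the antipodal action.

**Definition 4 (Action Index).** For $k\ge m$, a *linear $k$-encoder on $E_j$* is a continuous map $\Phi:E_j\to\mathbb R^{k\times m}$ such that

$$\Phi(x)^\top\Phi(x)=I,\qquad \Phi(\sigma x)\,\sigma=\Phi(x).$$

Let $d_k$ be the supremum of the $j$ for which one exists, and put $d=d_m$.

## 5 Optimal Homomorphism Error

Lower bounds require that different actions can be told apart. We use Condition 1 of Appendix B, which says that every relabelling of actions preserving the rewards and transitions at a state comes from its stabilizer. Section 7 verifies it for control-affine systems. The constants in $\asymp$, $\lesssim$ and $\gtrsim$ depend on the MDP, $G$, $K$ and $k$, but not on $L\ge1$.

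**Theorem 2 (Optimal Error of Bijective Encoders).** *Under Condition 1,*

$$\mathrm{Err}_{\rm bij}(L)\asymp\begin{cases}1&\text{if $\mathcal A$ is the box,}\\ L^{-\min(c,d)}&\text{if $\mathcal A$ is the ball.}\end{cases}$$

*The upper bound is attained with every $g_s$ an orthogonal matrix.*

The proof is in Appendix C.3. Its main step concerns the Jacobian $\nabla_ag_s(0)$. If the encoder were accurate along a copy of $E_d$ in the state space, this Jacobian would give a linear encoder on $E_d$. It is also invertible at all other states, so that encoder would extend to $E_{d+1}$, which is impossible. Averaging over random copies of $E_d$ turns this into a bound on volume.

To evaluate the exponent, write $q=2^{4u+v}\cdot(\text{odd})$ with $0\le v\le3$, and let $\rho(q)=8u+2^v$ be the Radon–Hurwitz number. The maximal number of linearly independent vector fields on $S^{q-1}$ is $\rho(q)-1$ [4].

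**Theorem 3 (Values of the Action Index).** *Regard $G$ as a subgroup of $O(m)$.*

1. *If $G=\{1,\sigma\}$ and $-1$ is an eigenvalue of $\sigma$ of multiplicity $q$, then $d=\rho(q)-1$.*
2. *$d=0$ if and only if some element of $G$ reverses orientation.*
3. *If $G\subset SO(2)$, then $d=1$.*
4. *If $G\subset SO(m)$ and $m\ge3$, then $d\ge3$ when the inclusion lifts to a homomorphism $G\to\mathrm{Spin}(m)$, and $d=1$ otherwise.*

The proof, in Appendix C.4, identifies linear encoders with trivializations of a vector bundle and then applies classical results.

## 6 Non-Bijective Encoders

The network trained in [2] is not constrained to be invertible, and later theory allows surjective encoders [5]. We therefore let $g_s$ take values in $\mathbb R^k$ with $k\ge m$. As in [1], the available abstract actions may depend on the abstract state: at $f(s)$ they form the set $g_s(\mathcal A)$. We must now require that symmetric pairs be merged, since otherwise $g_s(a)=(s,a)$ would have zero error while abstracting nothing.

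**Definition 5 (Invariant $L$-Encoder).** A map $g:\mathcal S\times\mathcal A\to\mathbb R^k$ is *invariant* if $g_{\sigma s}(\sigma a)=g_s(a)$ for all $\sigma,s,a$. It is an *invariant $L$-encoder* if, in addition, (1) holds and every $g_s$ and $\nabla g_s$ is $K$-Lipschitz. Let $\mathrm{Err}_k(L)$ be the infimum of $\mathrm{Err}(g,\overline Y)$ over these encoders and over abstract MDPs for which $\overline Y(f(s),\cdot)$ is $K$-Lipschitz on $g_s(\mathcal A)$ for $s\in\mathbb B$.

Condition 2 of Appendix B says that $Y$ is Lipschitz in the action, and that small actions have a first-order effect at free states.

**Theorem 4 (Optimal Error of Invariant Encoders).** *Assume Condition 2, with $\mathcal A$ the box or the ball. Then $\mathrm{Err}_k(L)\lesssim L^{-\min(c,\,d_k+1)}$. If $d_k+1<c$, then*

$$\mathrm{Err}_k(L)\asymp L^{-(d_k+1)}.$$

The proof is in Appendix C.5. The extra power of $L$ arises because the encoder may now collapse the actions on a small set of states.

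## 7 Examples

Call a symmetric MDP *control-affine* if

$$s'=F(s)+H(s)a+\nu w,\qquad w\sim N(0,I),\quad \nu\ge0,$$

with the following properties:

- $F$ is continuous and injective, and $F(\sigma s)=\sigma F(s)$.
- $H$ is continuous and has rank $m$, and $H(\sigma s)\sigma=\sigma H(s)$.
- $R$ is Lipschitz in $a$, uniformly over $s\in\mathbb B$.

This includes linear-quadratic regulators with invertible drift and independent inputs. It also includes the pendulum under semi-implicit Euler integration, with the angle unwrapped.

**Theorem 5 (Control-Affine Systems).**

1. *Every control-affine MDP satisfies Condition 1, and satisfies Condition 2 for all sufficiently large $K$.*

*Suppose further that the symmetry is $(s,a)\mapsto(-s,-a)$, and fix such a $K$.*

2. *If $k>m\ge2$, then $\mathrm{Err}_k(L)=O(L^{-m})$ if and only if $\mathbb{RP}^{m-1}$ immerses in $\mathbb R^{k-1}$.*
3. *Let $m=1$, and suppose that $R(s,a)=R(s,a')$ implies $|a|=|a'|$. Some continuous invariant encoder into $\mathbb R^k$ achieves $e\equiv0$ if and only if $k\ge n+1$.*

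The proof is in Appendix C.6. The following consequences concern control-affine systems.

**The exponent of a mirror symmetry is not monotone in the number of actuators.** Suppose the mirror reverses $q$ action coordinates. Since $H(0)$ is an equivariant injection, $c\ge q\ge\rho(q)$. On the ball, therefore,

$$\mathrm{Err}_{\rm bij}(L)\asymp L^{-(\rho(q)-1)}.$$

The table lists the exponents. Its last row assumes $c>\rho(q)$, which holds when the state contains a position and a velocity for each actuator.

| Reversed coordinates $q$ | 1 | 2 | 3 | 4 | 6 | 7 | 8 | 16 |
|---|---|---|---|---|---|---|---|---|
| Bijective, box | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| Bijective, ball | 0 | 1 | 0 | 3 | 1 | 0 | 7 | 8 |
| Invariant, $k=m$ | 1 | 2 | 1 | 4 | 2 | 1 | 8 | 9 |

**An actuator that the symmetry ignores can improve the rate.** Let $\mathbb Z_3$ rotate a disc of actions, with $c\ge3$. The bijective error has order $L^{-1}$. Now take a three-dimensional ball of actions whose third coordinate is fixed by the group. Groups of odd order lift to $\mathrm{Spin}(3)$, so the error becomes $O(L^{-3})$.

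**Exact continuous abstraction can enlarge the action space.** The pendulum with quadratic torque cost has $n=2$ and $m=1$. An exact continuous homomorphism merging its mirror pairs needs three abstract action coordinates, and $(a\theta,a\dot\theta,a^2)$ suffices.

## 8 Related Work

**MDP Homomorphisms.** The finite theory is due to Ravindran and Barto [1], and its metric version to Taylor et al. [3]. The continuous theory [2, 5] proves value and gradient equivalence for a given homomorphism. The closest existence result is by Welde et al. [6]. They construct a homomorphism from a free and proper Lie group symmetry using an equivariant map $\mathcal S\to G$, which they note need not be continuous. These works do not quantify the cost of continuity. Our results are consistent with the theorems of [2], and with its pendulum plot, which displays only optimal actions.

**Canonicalization.** Dym, Lawrence and Siegel [7] prove that continuous choices of orbit representatives often do not exist, and they replace such choices by weights on the group. Lemma 3 uses weights in that spirit, computed from the max filters of Cahill et al. [8]. An action encoder may pass through matrices outside $G$, so its obstruction depends on the representation on actions.

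**Topological Obstructions in Learning and Control.** Obstructions for autoencoders are studied in [9, 10]. Kvalheim and Sontag [10] show that failure can be confined to a set of small measure, and observe that a Lipschitz bound limits how small that set can be. Farber, Tabachnikov and Yuzvinsky [11] relate motion planning in projective spaces to their immersions, a precedent for Theorem 5(2). The topology we use is classical, and Lemma 2 is a Crofton-type averaging argument. To our knowledge, the reduction of the homomorphism error to this topology and the resulting rates are new.

## 9 Conclusion

We determined how accurately a Lipschitz bijective action encoder can quotient an MDP by a finite symmetry group. The answer depends on the shape of the action space and on topological invariants of the symmetry. Non-bijective and wider encoders reduce the error by amounts that the same invariants describe.

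The rates concern rewards and transitions over all actions, and they do not bound the return of an individual policy. They assume bounded smoothness in the action, so the lower bounds do not cover encoders with kinks in $a$. Infinite groups, and the exact rate in Theorem 4 when $d_k+1\ge c$, are left open.

## References

1. B. Ravindran and A. G. Barto. Symmetries and model minimization in Markov decision processes. Technical report, University of Massachusetts, 2001.
2. S. Rezaei-Shoshtari, R. Zhao, P. Panangaden, D. Meger and D. Precup. Continuous MDP homomorphisms and homomorphic policy gradient. NeurIPS, 2022.
3. J. Taylor, D. Precup and P. Panangaden. Bounding performance loss in approximate MDP homomorphisms. NeurIPS, 2008.
4. J. F. Adams. Vector fields on spheres. *Annals of Mathematics* 75, 1962.
5. P. Panangaden, S. Rezaei-Shoshtari, R. Zhao, D. Meger and D. Precup. Policy gradient methods in the presence of symmetries and state abstractions. *JMLR* 25, 2024.
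6. J. Welde, N. Rao, P. Kunapuli, D. Jayaraman and V. Kumar. Leveraging symmetry to accelerate learning of trajectory tracking controllers for free-flying robotic systems. arXiv:2409.11238.
7. N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.
8. J. Cahill, J. W. Iverson, D. G. Mixon and D. Packer. Group-invariant max filtering. arXiv:2205.14039.
9. J. Batson, C. G. Haaf, Y. Kahn and D. A. Roberts. Topological obstructions to autoencoding. *JHEP*, 2021.
10. M. D. Kvalheim and E. D. Sontag. Why should autoencoders work? *TMLR*, 2024.
11. M. Farber, S. Tabachnikov and S. Yuzvinsky. Topological robotics: motion planning in projective spaces. *IMRN*, 2003.
12. J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
13. H. B. Lawson and M.-L. Michelsohn. *Spin Geometry*. Princeton, 1989.
14. M. W. Hirsch. Immersions of manifolds. *Transactions of the AMS* 93, 1959.
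15. J. Milnor and J. Stasheff. *Characteristic Classes*. Princeton, 1974.

## A Mathematical Tools

**Joins** [12]. The space $E_j$ consists of the nonnegative arrays $x=(x_{i,\sigma})$, indexed by $0\le i\le j$ and $\sigma\in G$, that sum to one and have at most one nonzero entry in each row $i$. The action is $(\sigma x)_{i,\sigma\sigma'}=x_{i,\sigma'}$.

It is a $(j-1)$-connected simplicial complex with $|G|^{j+1}$ facets of dimension $j$, and $G$ permutes its simplices freely. Write $[\sigma]_i$ for its vertices. The space $E_{j+1}$ is the union of the cones over $E_j$ with apexes $[\sigma]_{j+1}$, and these cones meet only in $E_j$.

We use the following classical facts. Let $\zeta$ be the tautological line bundle on $\mathbb{RP}^j$.

**(T1) Radon–Hurwitz** [13]. There are $q\times q$ matrices $A_1,\dots,A_{\rho(q)}$ such that $\sum_i x_iA_i$ is orthogonal for every unit vector $x$.

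**(T2) Adams** [4, Theorem 7.4]. The class $\zeta-1$ in $\widetilde{KO}(\mathbb{RP}^j)$ has order $2^{\varphi(j)}$, where $\varphi(j)$ counts the $i\in\{1,\dots,j\}$ congruent to $0,1,2$ or $4$ modulo $8$. Equivalently, $q\zeta$ is stably trivial exactly when $j\le\rho(q)-1$.

**(T3) Characteristic classes** [13, 15]. A subgroup $G\subset O(m)$ defines a vector bundle on the classifying space $BG$. Its class $w_1$ vanishes exactly when $G\subset SO(m)$. In that case, for $m\ge3$, its class $w_2$ vanishes exactly when $G$ lifts to $\mathrm{Spin}(m)$, which is 2-connected. For nontrivial finite $G\subset SO(2)$, its Euler class generates $H^2(BG;\mathbb Z)\cong\mathbb Z/|G|$.

**(T4) Hirsch** [14]. For $r\ge1$, a closed $p$-manifold $M$ immerses in $\mathbb R^{p+r}$ exactly when $TM\oplus N$ is stably trivial for some bundle $N$ of rank $r$. Also, $T\mathbb{RP}^{m-1}\oplus1\cong m\zeta$ [15].

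**(T5) Borsuk–Ulam** [12]. Every continuous odd map $S^n\to\mathbb R^n$ has a zero.

We also use an elementary observation.

**(T6)** If the matrices $M_1,\dots,M_j$ each have rank at least $j$, then $M_1v_1,\dots,M_jv_j$ are linearly independent for almost every $(v_1,\dots,v_j)$. Indeed, given the earlier vectors, $v_i$ need only avoid a proper subspace. We apply this to the matrices $\sigma-\sigma'$ on $\mathbb R^n$ with $\sigma\ne\sigma'$, which have rank at least $c$.

## B Assumptions and Conditions

**Condition 1 (No hidden action symmetries).** If $s\in\mathbb B$ and $T$ is a $C^1$ diffeomorphism of $\mathcal A$ with $Y(s,Ta)=Y(s,a)$ for all $a$, then $T$ is the action of an element of $G_s$.

**Condition 2 (First-order effect of actions).** The map $Y(s,\cdot)$ is $K$-Lipschitz for every $s\in\mathbb B$. For each compact set $\Omega\subset\mathbb B$ of free states, there are $\lambda>0$ and $\epsilon_0\in(0,1]$ such that

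$$D(Y(s,a),Y(s,0))\ge\lambda|a|\qquad\text{for } s\in\Omega,\ |a|\le\epsilon_0.$$

## C Proofs

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the uniform norm of a map on $\mathcal A$.

### C.1 Proof of Theorem 1: Box Obstruction

The derivative of the diffeomorphism $g_0^{-1}g_s$ carries tangent cones of the box linearly onto tangent cones. The vertices are exactly the points whose tangent cone contains no line, so this map permutes the vertices. For a vertex $v$, the map $s\mapsto g_0^{-1}g_s(v)$ is continuous and takes finitely many values. It is therefore constant.

Hence $h(s,v)=h(\sigma s,v)$. The inequality follows from the triangle inequality and $Q(\sigma s,v)=Q(s,\sigma^{-1}v)$. ∎

### C.2 Auxiliary Lemmas

**Lemma 1 (Rounding).** *Let $P:E_j\to\mathbb R^{k\times m}$ be continuous and let $\eta>0$. Suppose that, for all $x,u,\sigma$,*

$$|P(x)u|\ge\eta|u|,\qquad \|P(\sigma x)\sigma-P(x)\|\le\eta/2.$$

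*Then $P$ is homotopic, through injective matrices, to a linear $k$-encoder. Moreover, a Lipschitz linear $k$-encoder on $E_j$ exists for every $j\le d_k$.*

*Proof.* Put $\widetilde P(x)=|G|^{-1}\sum_\sigma P(\sigma x)\sigma$. Then $\widetilde P(\sigma x)\sigma=\widetilde P(x)$ and $\|\widetilde P-P\|\le\eta/2$. The segment from $P$ to $\widetilde P$ therefore consists of injective matrices.

The map $M\mapsto M(M^\top M)^{-1/2}$ is a smooth deformation retraction of the injective matrices onto those with orthonormal columns. It commutes with right multiplication by orthogonal matrices. Applying it to $\widetilde P$ gives the encoder.

For the last claim, approximate a linear $k$-encoder uniformly by a Lipschitz map and apply the same construction. ∎

**Lemma 2 (Volume).** *Let $0\le j<c$. There are a compact set $\Omega\subset\mathbb B$ of free states and a constant $b>0$ with the following property. If $Z\subset\mathbb R^n$ meets the image of every continuous equivariant map $E_j\to\mathbb R^n$, then*

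$$\operatorname{vol}\{s\in\Omega:\operatorname{dist}(s,Z)\le r\}\ge b\,r^j\qquad(0<r\le1).$$

*Proof.* For $v=(v_0,\dots,v_j)$, define the equivariant map $\iota_v(x)=\sum_{i,\sigma}x_{i,\sigma}\,\sigma v_i$. By (T6) we can choose $v^*$, with all $|v_i^*|<1/2$, so that the $j+1$ vectors $(\sigma-1)\sigma_iv_i^*$ are independent for every $\sigma\ne1$ and all $\sigma_0,\dots,\sigma_j$. The image of $\iota_{v^*}$ then consists of free states.

Free states form an open set. So for small closed balls $U_i$ of equal radius around the $v_i^*$, the compact set

$$\Omega=\{\iota_v(x):v\in\textstyle\prod_iU_i,\ x\in E_j\}$$

consists of free states of norm at most $1/2$.

Let $N$ be the set in the statement. Choose $v\in\prod_iU_i$ and $x\in E_j$ independently and uniformly. For each $v$, some $x_v$ has $\iota_v(x_v)\in Z$. Let $\Sigma$ be a facet containing $x_v$. The map $\iota_v$ is affine on $\Sigma$ and $\operatorname{diam}\Omega\le1$, so it sends $(1-r)x_v+r\Sigma$ into $N$. Thus

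$$\Pr[\iota_v(x)\in N]\ge r^j|G|^{-j-1}.$$

For fixed $x$, some entry $x_{i,\sigma}$ is at least $1/(j+1)$. Conditioning on all vectors other than $v_i$ shows that $\iota_v(x)$ has density at most $(j+1)^n/\operatorname{vol}U_0$. The same probability is therefore at most $(j+1)^n\operatorname{vol}N/\operatorname{vol}U_0$. ∎

**Lemma 3 (Equivariant Weights).** *Let $1\le j\le c$. There is a constant $C$ such that, for every $\delta>0$, there is an equivariant $(C/\delta)$-Lipschitz map*

$$y:\mathbb R^n\to\{\theta x:0\le\theta\le1,\ x\in E_{j-1}\}$$

*with $\operatorname{vol}\{s\in\mathbb B:|y(s)|_1<1\}\le C\delta^j$.*

*Proof.* By (T6), choose $w_0,\dots,w_{j-1}$ so that the $j$ vectors $(\sigma_i-\sigma_i')w_i$ are independent whenever $\sigma_i\ne\sigma_i'$ for all $i$. Define

$$z_{i,\sigma}(s)=\Big(\langle\sigma w_i,s\rangle-\max_{\sigma'\ne\sigma}\langle\sigma'w_i,s\rangle\Big)_+,\qquad y(s)=\frac{z(s)}{\max(|z(s)|_1,\delta)}.$$

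The array $z$ is Lipschitz and equivariant, and has at most one nonzero entry per row. Also $|y(s)-y(s')|_1\le2|z(s)-z(s')|_1/\delta$.

If $|y(s)|_1<1$, then for each $i$ the two largest values of $\langle\sigma w_i,s\rangle$ differ by less than $\delta$. So $s$ lies in one of finitely many intersections of $j$ slabs $|\langle(\sigma_i-\sigma_i')w_i,s\rangle|<\delta$ with independent normals. Each such intersection meets $\mathbb B$ in volume $O(\delta^j)$. ∎

### C.3 Proof of Theorem 2: Optimal Error of Bijective Encoders

**Upper bound.** Given an encoder $g$, define an abstract MDP by averaging rewards and mixing transition laws:

$$\overline Y(f(s),\bar a)=\frac1{|G|}\sum_\sigma Y\big(\sigma s,g_{\sigma s}^{-1}(\bar a)\big).$$

By convexity of $D$, the error on $\mathbb B\times\mathcal A$ is at most $\operatorname{diam}Y(\mathbb B\times\mathcal A)$. It vanishes at every $s$ such that $g_{\sigma s}\sigma=g_s$ for all $\sigma$. Taking $g_s=\mathrm{id}$ settles the box and the case $d=0$.

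Now let $\mathcal A$ be the ball and $j=\min(c,d)\ge1$. Take a Lipschitz linear $m$-encoder $\Phi$ on $E_j$ from Lemma 1, and take $y$ from Lemma 3. Set

$$g_s=\Phi\big(y(s)+(1-|y(s)|_1)[1]_j\big)\in O(m).$$

For $\delta$ a suitable constant multiple of $1/L$, this is a bijective $L$-encoder. Wherever $|y(s)|_1=1$, we have $g_{\sigma s}\sigma=\Phi(\sigma y(s))\sigma=g_s$. The error is thus bounded, and is supported on a set of volume $O(L^{-j})$.

**Lower bound.** Fix any bijective $L$-encoder $g$ and any abstract MDP $\overline Y$.

*Step 1: Comparing symmetric states.* Define

$$T_{s,\sigma}=\sigma^{-1}\circ g_{\sigma s}^{-1}\circ g_s.$$

By Arzelà–Ascoli, $\mathcal D_K$ is compact in the $C^1$ topology. Hence so is

$$\mathcal T=\{\sigma^{-1}\phi^{-1}\psi:\sigma\in G,\ \phi,\psi\in\mathcal D_K\}.$$

On these compact sets the uniform and $C^1$ topologies coincide. From (1) we get $\|g_s^{-1}-g_{s'}^{-1}\|_\infty\le KL|s-s'|$, and therefore

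$$\|T_{s,\sigma}-T_{s',\sigma}\|_\infty\le2KL|s-s'|. \tag{2}$$

Write $T=T_{s,\sigma}$. The pairs $(s,a)$ and $(\sigma s,\sigma Ta)$ have the same image under $h$, and $Y(\sigma s,\sigma Ta)=Y(s,Ta)$. Thus

$$D\big(Y(s,a),Y(s,Ta)\big)\le e(s,a)+e(\sigma s,\sigma Ta).$$

Put $\Delta(s,T)=\int_{\mathcal A}D(Y(s,a),Y(s,Ta))\,da$. Since $T^{-1}$ is $K^2$-Lipschitz, integrating and changing variables gives

$$\int_{\mathbb B}\Delta(s,T_{s,\sigma})\,ds\le(1+K^{2m})\,\mathrm{Err}(g,\overline Y). \tag{3}$$

Let $\Omega\subset\mathbb B$ be a compact set of free states and let $\epsilon>0$. Call $(s,T)\in\mathbb B\times\mathcal T$ *bad* if one of the following holds:

- (i) $s\in\Omega$ and $\|T-\mathrm{id}\|_\infty\ge\epsilon$;
- (ii) $\|T-\sigma'\|_\infty\ge\epsilon$ for every $\sigma'\in G$.

The bad pairs form a compact set. The function $\Delta$ is continuous, and by Condition 1 it is positive on this set, so it is bounded below there by a positive constant. Call a state $s$ bad if $(s,T_{s,\sigma})$ is bad for some $\sigma$. Summing (3) over $\sigma$ gives

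$$\mathrm{Err}(g,\overline Y)\ge b(\Omega,\epsilon)\operatorname{vol}\{\text{bad states}\},\qquad b(\Omega,\epsilon)>0. \tag{4}$$

In each step below, $\Omega$ and $\epsilon$ are chosen independently of $g$, $\overline Y$ and $L$.

*Step 2: The box.* By Theorem 1, $T_{s,\sigma}(v)=\sigma^{-1}v$ at each vertex $v$. Any $\sigma\ne1$ moves some vertex, by a distance of at least $2$. Take $\epsilon=2$ and let $\Omega$ be a closed ball of free states. All of $\Omega$ is bad, so $\mathrm{Err}\gtrsim1$.

*Step 3: The bound $L^{-c}$.* Choose $\sigma\ne1$ whose fixed subspace $V\subset\mathbb R^n$ has codimension $c$. Choose a free state $x_0+u$ of norm less than $1/2$, with $x_0\in V$ and $u\in V^\perp$. Take a small closed ball $X\subset V$ around $x_0$ (a point if $V=0$) and a small $r_0\le1/2$, so that the closed $r_0$-neighbourhood $\Omega$ of $X+u$ consists of free states of norm at most $1/2$. Put

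$$4\epsilon=\min_{\sigma'\ne1}\|\sigma'-\mathrm{id}\|_\infty,\qquad r=\min\big(r_0,\ \epsilon/(2K)\big)/L.$$

Fix $x\in X$ and consider the continuous function $\theta(t)=\|T_{x+tu,\sigma}-\mathrm{id}\|_\infty$ on $[0,1]$. Since $\sigma x=x$, we have $T_{x,\sigma}=\sigma^{-1}$, so $\theta(0)\ge4\epsilon$. There are two cases.

- If $\theta(1)\ge2\epsilon$, then by (2) every state within $r$ of $x+u$ is bad of type (i).
- Otherwise $\theta(t)=2\epsilon$ for some $t$. Every $s$ within $r$ of $x+tu$ then lies in $\mathbb B$ and satisfies $\epsilon\le\|T_{s,\sigma}-\mathrm{id}\|_\infty\le3\epsilon$. Such a state is bad of type (ii).

So for each $x\in X$, the bad states in the slice $x+V^\perp$ contain a $c$-dimensional ball of radius $r$. Fubini's theorem and (4) give $\mathrm{Err}\gtrsim L^{-c}$.

*Step 4: The bound $L^{-d}$ when $d<c$.* Let $P(s)=\nabla g_s(0)$. It is continuous on $\mathbb R^n$ by Step 1, and $|P(s)u|\ge|u|/K$. We have $g_s=g_{\sigma s}\sigma T$ with $T=T_{s,\sigma}$, so the chain rule gives

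$$\|P(s)-P(\sigma s)\sigma\|\le K^3|T(0)|+K\|\nabla T(0)-I\|.$$

The uniform and $C^1$ topologies agree on $\mathcal T$. We can therefore fix $\epsilon\in(0,1]$ such that the right side is at most $1/(2K)$ whenever $T\in\mathcal T$ and $\|T-\mathrm{id}\|_\infty<2\epsilon$. Define the closed set

$$Z=\{s:\|T_{s,\sigma}-\mathrm{id}\|_\infty\ge2\epsilon\text{ for some }\sigma\}.$$

Suppose that a continuous equivariant map $\iota:E_d\to\mathbb R^n$ misses $Z$. By Lemma 1 with $\eta=1/K$, the map $P\circ\iota$ is homotopic through invertible matrices to a linear $m$-encoder $\Phi$ on $E_d$. The maps $x\mapsto P(t\,\iota(x))$, for $0\le t\le1$, contract $P\circ\iota$ through invertible matrices. Applying the retraction from Lemma 1, we find that $\Phi:E_d\to O(m)$ is null-homotopic.

Consequently $\Phi$ extends over the cone with apex $[1]_{d+1}$. Extend it over the other cones by $\Phi(\sigma x)=\Phi(x)\sigma^{-1}$. These definitions agree on the common base $E_d$, so they give a linear $m$-encoder on $E_{d+1}$. This contradicts the definition of $d$.

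Hence $Z$ satisfies the hypothesis of Lemma 2 with $j=d$. Take $\Omega$ from that lemma and $r=\epsilon/(2KL)$. By (2), every state of $\Omega$ within $r$ of $Z$ is bad of type (i). Now (4) gives $\mathrm{Err}\gtrsim L^{-d}$.

Steps 3 and 4 together prove the lower bound on the ball. ∎

### C.4 Proof of Theorem 3: Values of the Action Index

Let $\xi_j=(E_j\times\mathbb R^m)/G$, a vector bundle over $E_j/G$. The formula $[x,a]\mapsto\Phi(x)a$ identifies linear $k$-encoders on $E_j$ with isometric embeddings of $\xi_j$ in the trivial bundle of rank $k$. Any bundle embedding can be made isometric by Lemma 1. In particular, $j\le d$ exactly when $\xi_j$ is trivial.

For part 1, $E_j/G=\mathbb{RP}^j$, and $\xi_j$ is the sum of $q\zeta$ and a trivial bundle. By (T2), triviality forces $j\le\rho(q)-1$. Conversely, choose coordinates in which $\sigma=-I_q\oplus I_{m-q}$. By (T1), $\Phi(x)=(\sum_ix_iA_i)\oplus I_{m-q}$ is a linear $m$-encoder on $S^{\rho(q)-1}$.

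For the other parts, recall that $E_j$ is $(j-1)$-connected. The classifying map $E_j/G\to BG$ is therefore $j$-connected, and so is injective on $H^j$. By (T3), $\xi_1$ is nontrivial if $G\not\subset SO(m)$. Likewise $\xi_2$ is nontrivial if $G\subset SO(2)$, or if $G\subset SO(m)$ with $m\ge3$ has no spin lift. This proves the upper bounds on $d$.

For the lower bounds, note that an equivariant map from $E_j$ to a $(j-1)$-connected $G$-space always exists: extend over one simplex in each orbit, in order of dimension. Apply this to $SO(m)$ with $j=1$, where $G$ acts by right multiplication by inverses. When a spin lift exists, apply it to $\mathrm{Spin}(m)$ with $j=3$ and project to $SO(m)$. ∎

### C.5 Proof of Theorem 4: Optimal Error of Invariant Encoders

**Upper bound.** Let $j=\min(c,d_k+1)$. Take a Lipschitz linear $k$-encoder $\Phi$ on $E_{j-1}$. Its homogeneous extension $\widehat\Phi(\theta x)=\theta\,\Phi(x)$ is also Lipschitz. With $y$ from Lemma 3, set

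$$P(s)=\widehat\Phi(y(s)),\qquad g_s(a)=P(s)a.$$

Then $\|P(s)\|\le1$ and $P(\sigma s)\sigma=P(s)$. For $\delta$ a suitable constant multiple of $1/L$, this is an invariant $L$-encoder.

Let $\Pi$ be the nearest-point projection onto $\mathcal A$, which is 1-Lipschitz and equivariant. Define

$$\overline Y(f(s),\bar a)=Y\big(s,\Pi(P(s)^\top\bar a)\big).$$

This is well defined because $P(\sigma s)^\top=\sigma P(s)^\top$, and it is $K$-Lipschitz in $\bar a$ for $s\in\mathbb B$. The error is bounded on $\mathbb B\times\mathcal A$. It vanishes wherever $|y(s)|_1=1$, since $P(s)^\top P(s)=I$ there. Hence $\mathrm{Err}\lesssim L^{-j}$.

**Lower bound.** Let $j=d_k+1<c$, and let $g,\overline Y$ be as in Definition 5. Put $P(s)=\nabla g_s(0)$. For unit vectors $u$ and $0<t\le1$,

$$|g_s(tu)-g_s(0)-tP(s)u|\le Kt^2/2. \tag{5}$$

So $P$ is a uniform limit of continuous difference quotients, and is continuous. Invariance gives $P(\sigma s)\sigma=P(s)$.

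Let $Z$ be the closed set of states at which $P$ is not injective. If a continuous equivariant map $\iota:E_j\to\mathbb R^n$ missed $Z$, Lemma 1 applied to $P\circ\iota$ would give a linear $k$-encoder on $E_{d_k+1}$. So Lemma 2 applies to $Z$. Take $\Omega$ from that lemma and $\lambda,\epsilon_0$ from Condition 2, and put

$$t=\min\big(\epsilon_0,\ \lambda/(2K^2)\big),\qquad r=\min\big(1,\ \lambda t/(8K)\big)/L.$$

Suppose $s\in\Omega$ is within $r$ of $s_0\in Z$, and let $u$ be a unit vector in $\ker P(s_0)$. By (1) and (5),

$$|g_s(tu)-g_s(0)|\le Kt^2/2+2Lr.$$

Condition 2 and the Lipschitz bound on $\overline Y$ now give

$$e(s,tu)+e(s,0)\ \ge\ \lambda t-K(Kt^2/2+2Lr)\ \ge\ \lambda t/2.$$

The function $e(s,\cdot)$ is $(K+K^2)$-Lipschitz on the convex body $\mathcal A$, and is at least $\lambda t/4$ somewhere. Its integral is therefore bounded below by a positive constant. By Lemma 2, such states $s$ have volume at least $br^j$, so $\mathrm{Err}\gtrsim L^{-j}$. ∎

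### C.6 Proof of Theorem 5: Control-Affine Systems

**Part 1.** Let $\mu_x=f_*N(x,\nu^2I)$. For $\omega\in\mathbb R^n$, the function $\psi_\omega(x)=\sum_\sigma e^{i\langle\omega,\sigma x\rangle}$ descends to a Lipschitz function on $\overline{\mathcal S}$, and

$$\int\psi_\omega\,d\mu_x=e^{-\nu^2|\omega|^2/2}\,\psi_\omega(x). \tag{6}$$

Exponentials in $\omega$ with distinct frequencies are linearly independent over the polynomials. It follows that $\mu_x=\mu_{x'}$ exactly when $x'\in Gx$.

Let $T$ be as in Condition 1, and write $F=F(s)$ and $H=H(s)$. The finitely many closed sets

$$\mathcal A_\sigma=\{a:F+HTa=\sigma(F+Ha)\}$$

cover $\mathcal A$, so the union of their interiors is dense. On the interior of $\mathcal A_\sigma$ we have $\nabla T=(H^\top H)^{-1}H^\top\sigma H$. The continuous map $\nabla T$ thus takes finitely many values, and is constant. So $T$ is an affine bijection of $\mathcal A$, and it fixes the centre $0$.

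Some $\mathcal A_\sigma$ has interior, and its defining affine identity then holds for all $a$. At $a=0$ it gives $F(s)=F(\sigma s)$, so $\sigma\in G_s$. It then gives $HT=\sigma H=H\sigma$, so $T=\sigma$. This proves Condition 1.

The Lipschitz bound in Condition 2 follows from $W_1(\mu_x,\mu_{x'})\le|x-x'|$ and the assumption on $R$. Suppose the lower bound fails on some $\Omega$. Then there are $s_l\to s\in\Omega$ and nonzero $a_l\to0$, with $a_l/|a_l|\to u$, such that $D(Y(s_l,a_l),Y(s_l,0))=o(|a_l|)$. Test against $\psi_\omega$, use (6), divide by $|a_l|$ and pass to the limit. This gives

$$\sum_\sigma\langle\omega,\sigma H(s)u\rangle\,e^{i\langle\omega,\sigma F(s)\rangle}=0\qquad\text{for all }\omega.$$

The points $\sigma F(s)=F(\sigma s)$ are distinct, because $s$ is free and $F$ is injective. Linear independence forces $H(s)u=0$, which contradicts the rank assumption.

**Part 2.** Here $c=n\ge m$. If $d_k\ge m-1$, Theorem 4 gives $\mathrm{Err}_k(L)=O(L^{-m})$. Otherwise $d_k+1<m\le c$, and the lower bound of Theorem 4 excludes that rate.

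By Appendix C.4, $d_k\ge m-1$ means that the bundle $m\zeta\cong T\mathbb{RP}^{m-1}\oplus1$ embeds in the trivial bundle of rank $k$. Such an embedding has a complement of rank $k-m\ge1$, and (T4) then gives an immersion in $\mathbb R^{k-1}$. Conversely, the differential of an immersion, summed with a trivial line, is such an embedding.

**Part 3.** For sufficiency, take $g_s(a)=(as,a^2)\in\mathbb R^{n+1}$, padded with zeros if $k>n+1$. The fibres of $h$ are exactly the orbits $\{\pm(s,a)\}$. Since $h$ is continuous and proper, $Y$ factors continuously through it, and $e\equiv0$.

For necessity, suppose that $k\le n$ and $e\equiv0$. On the $n$-sphere $|s|^2+u^2=1/4$, the map

$$(s,u)\mapsto g_s(u+\tfrac12)-g_s(u-\tfrac12)$$

is odd, by invariance of $g$. By (T5) it has a zero, at which $Y(s,u+\frac12)=Y(s,u-\frac12)$.

Equality of rewards forces $u=0$. Equality of transition laws then gives

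$$F(s)+\tfrac12H(s)=\pm\big(F(s)-\tfrac12H(s)\big).$$

Since $H(s)\ne0$, we obtain $F(s)=0$. The map $F$ is odd and injective, so $s=0$. But $(0,0)$ is not on the sphere, a contradiction. ∎
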